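\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\def\tB{\mathcal{B}}\def\tC{\mathcal{C}}\def\tE{\mathcal{E}}
\def\tF{\mathcal{F}}\def\tG{\mathcal{G}}\def\tT{\mathcal{T}}
\def\tY{\mathcal{Y}}\def\eps{\varepsilon}

\title{\bf A short proof of the convergence rate of sparse higher order partial least squares, with a correction to its support recovery guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Higher Order Partial Least Squares (SHOPS) is a method for regressing a tensor response on many correlated predictors. The main theorem of \citet{pk} states that (i) SHOPS recovers the three active sets exactly, and (ii) its estimation error is $O_p(K\sqrt{s/n})$, where $K$ is the number of components and $s$ is the total size of the active sets. We analyze the algorithm, for fixed $K$, by one elementary induction. This proves (ii) at every sparsity level, and proves (i) when $s$ is at most logarithmic in the dimensions. Neither result needs the original identifiability condition. For unrestricted $s$, assertion (i) is false, and we give a counterexample. In its place, the same induction shows that a vanishing fraction of the indices is misclassified.
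\end{abstract}

\section{Introduction}

Experiments in genomics and imaging often record an array for each subject, together with more predictors than there are subjects. Partial Least Squares (PLS) copes with correlated predictors by regressing on a few directions that covary with the response. \citet{chun} added variable selection to it, and \citet{zhao} gave a higher order version (HOPLS). \citet{pk}, henceforth PK, combined the two in the SHOPS algorithm. Their Theorem~2 concerns a $d_1\times d_2\times d_3$ coefficient tensor with active sets of sizes $s_1,s_2,s_3$. It asserts (i) exact recovery of these sets and (ii) the rate $O_p(K\sqrt{(s_1+s_2+s_3)/n})$.

PK first analyze HOPLS using the perturbation theory of \citet{auddy}. They then treat the first selection step in three lemmas and the later steps in a fourth, using sample splitting and an identifiability condition. Finally they deduce (ii) from (i). This description follows their main text; we have not seen their supplement, and we know of no other proof. The PLS bounds of \citet{fino} and \citet{castelli} concern a scalar response.

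This paper makes three contributions. \textbf{1)} We prove (ii) directly. The observation behind the proof is that an active index can be missed only if its statistic has an error comparable to its signal. The missed signal is therefore no larger than the noise in Euclidean norm, and the next iteration needs nothing more. All iterations are treated alike. We use no outside perturbation theorem, no independence between the half samples, and no identifiability condition. \textbf{2)} The same inequality counts the misclassified indices. The count is zero, which is (i), when $s_1+s_2+s_3=O(\log(d_1d_2d_3))$, and in particular when the $s_m$ are fixed as $n,d_1,d_2,d_3\to\infty$. \textbf{3)} We show that (i) fails if the $s_m$ may grow freely, so some restriction is necessary.

Several ingredients are borrowed. The proof of Lemma~\ref{lem:one} follows the two stages of \citet[Theorem~2.2]{mu}. The bound on the soft-thresholding bias and the use of separability are as in \citet{dm}. Counting false selections, so that a refitted estimator keeps its rate without exact recovery, is an idea from the Lasso literature \citep{bc}. Our comparison with an oracle run is in the spirit of \citet{wain}.

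Section~\ref{sec:pls} treats HOPLS and Section~\ref{sec:shops} treats SHOPS. The complete proof is in Sections~\ref{sec:S1} and~\ref{sec:S2}. The counterexample, which that proof does not use, is in Section~\ref{sec:S3}.

\section{Tensor partial least squares}\label{sec:pls}

\subsection{Notation and preliminaries}

For a third order tensor $\tT$, write $\tT(x,y,z)$ for its trilinear form and $\tT(x)$ for the matrix $\tT(x,\cdot,\cdot)$. The outer product is $\circ$, and $\times_1$ is multiplication along the first mode. A \emph{row} of a tensor is a slice with fixed first index. The norm $\|\cdot\|$ is Euclidean for vectors and spectral otherwise, and $\|\cdot\|_\infty$ is the largest absolute entry. Thus $\|x\circ M\|=\|x\|\|M\|$ and $\|\tT\|\le\|\tT\|_F$. Loading vectors are compared up to sign. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on the numbers $K,c,\gamma$ introduced below. As in Theorem~1 of PK, $K$ is fixed.

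\subsection{Tensor partial least squares model}

We observe $X\in\mathbb R^{n\times d_1}$ and $\tY=\tB\times_1X+\sigma_2\tF\in\mathbb R^{n\times d_2\times d_3}$. The following are the parts of Assumptions~1 and~3 and Condition~2 of PK that we need.

\begin{assumption}\label{a1}
The rows of $X$ are independent $N(0,\Sigma)$ vectors, where $\Sigma=\Gamma\Gamma^T+\sigma_1^2I$. The columns of $\Gamma$ are orthogonal, and $\alpha=\|\Gamma\|$ satisfies $\alpha^2\le c\sigma_1^2$. The entries of $\tF$ are independent $N(0,1)$ variables, independent of $X$.
\end{assumption}

\begin{assumption}\label{a2}
The covariance tensor $\tC=\tB\times_1\Sigma$ is orthogonally decomposable (odeco): $\tC=\sum_{r=1}^R\vartheta_r\,u_{1r}\circ u_{2r}\circ u_{3r}$, with $\vartheta_r>0$ and orthonormal vectors in each mode. The active set $A_m=\bigcup_r\operatorname{supp}(u_{mr})$ has $s_m$ elements.
\end{assumption}

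\begin{condition}\label{c1}
There are $R$ disjoint groups of columns of $\Gamma$, with $K$ columns in all, that vanish outside $A_1$. The span $V_r$ of the $r$th group contains $u_{1r}$.
\end{condition}

Put $s=s_1+s_2+s_3$, $N=s_1s_2s_3$, $D=d_1d_2d_3$, and
\[
\rho=(\alpha+\sigma_1)\{(\alpha+\sigma_1)\|\tB\|_F+\sigma_2\},\qquad
\delta=\rho\sqrt{\frac{\log D}{n}},\qquad
\eps=\rho\sqrt{\frac{s+\log D}{n}}.
\]

We use the standard covariance form of PLS \citep{dayal}. Set $\tC_1=\tC$. At step $k$, let $(q_k,y_k,z_k)$ be the leading unit loadings of $\tC_k$, and put
\begin{equation}\label{rec}
w_k=q_k-\sum_{t<k}\frac{w_t^T\Sigma q_k}{w_t^T\Sigma w_t}\,w_t,\qquad
M_k=\frac{\tC_k(w_k)}{w_k^T\Sigma w_k},\qquad
\tC_{k+1}=\tC_k-\Sigma w_k\circ M_k.
\end{equation}
The output is
\begin{equation}\label{out}
\sum_{k=1}^K(y_k^TM_kz_k)\;w_k\circ y_k\circ z_k.
\end{equation}
HOPLS is this recursion with $S=X^TX/n$ and $\hat\tC=\tY\times_1X^T/n$ in place of $\Sigma$ and $\tC$. We mark its iterates with hats. It agrees with Algorithm~1 of PK, because the scores there are the orthogonal vectors $X\hat w_t$, and the residual after $k$ components is $\tY-\sum_{t\le k}X\hat w_t\circ\hat M_t$. To run HOPLS \emph{on a box} $I_1\times I_2\times I_3$, compute the loadings from the restriction of $\hat\tC_k$ to the box, pad them with zeros, and leave the rest of \eqref{rec} unchanged.

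Lemma~\ref{lem:pop} shows inductively that each $\tC_k$ is odeco. Write
\[
\tC_k=\sum_r\vartheta_{(r)k}\,u_{1(r)k}\circ u_{2(r)k}\circ u_{3(r)k},\qquad
\vartheta_{(1)k}\ge\vartheta_{(2)k}\ge\dots\ge0,
\]
with $\vartheta_{(2)k}=0$ if $R=1$. Put $\theta_k=\vartheta_{(1)k}$ and $g_k=\vartheta_{(1)k}-\vartheta_{(2)k}$, and let $\theta_*$ and $g_*$ be their minima over $k\in[K]=\{1,\dots,K\}$. We assume $g_*>0$. Let $A_{1k},A_{2k},A_{3k}$ be the supports of $w_k,y_k,z_k$.

Loadings are computed by rank-one Higher Order Orthogonal Iteration (HOOI; \citealp{hooi}). A \emph{fixed point} for $\tT$ is a unit triple $v$ such that $\tT(\cdot,v_2,v_3)=\mu v_1$, and likewise in the other two modes, where $\mu=\tT(v)$. Its \emph{value} is $|\mu|$. Some convention must exclude poor local maxima, and PK use an initialization assumption in their Theorem~1. We take HOOI to be any deterministic rule that returns a fixed point with value within $g_*/200$ of the maximum. A best rank-one approximation qualifies.

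\subsection{Perturbation results for tensor partial least squares}

The three lemmas of this section are deterministic. The first allows the box to omit a small part of the true loadings.

\begin{lem}\label{lem:one}
Let $\tT$ be odeco, with largest weight $\theta$ and gap $g>0$ to the next weight, and let $\|\tE\|\le e\le g/100$. Suppose that the leading loading of $\tT$ in each mode $m$ has norm at most $e/\theta$ outside $I_m$. Let $v$ be a fixed point for the restriction of $\tT+\tE$ to $I_1\times I_2\times I_3$, with value within $g/100$ of the maximum. Then each $v_m$ is within $6e/\theta$ of the corresponding leading loading.
\end{lem}

Replacing $(X,\tY)$ by $(X/\sigma_1,\sigma_1\tY/\rho)$ makes $\sigma_1=\rho=1$. It divides $\tC$ by $\rho$ and multiplies $\tB$ by $\sigma_1^2/\rho$. We use this scale in the remaining lemmas and in the proof of Theorem~\ref{main}. Then $I\preceq\Sigma\preceq(1+c)I$, and $\|\tC\|$, $\|\tB\|_F$ and $\sigma_2$ are at most $1$.

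\begin{lem}\label{lem:pop}
Under Assumptions~\ref{a1} and~\ref{a2} and Condition~\ref{c1}, each $\tC_k$ is odeco and supported on $A_1\times A_2\times A_3$, and $w_k$ and $\Sigma w_k$ are supported on $A_1$. Moreover,
\[
1\le\|w_k\|\lesssim1,\qquad \|M_k\|\lesssim\theta_k,\qquad \theta_k\lesssim\theta_t\lesssim1\quad(t\le k).
\]
The output \eqref{out} equals $\tB$, and $A_m=\bigcup_kA_{mk}$.
\end{lem}

Termination after $K$ steps is the usual consequence of a condition of the type in \citet{helland}. For $J\supset A_1$, let $\|\cdot\|_J$ be the spectral norm of the restriction to $J\times J$ or to $J\times A_2\times A_3$. In the next lemma the response is restricted to $A_2\times A_3$.

\begin{lem}\label{lem:stab}
In the setting of Lemma~\ref{lem:pop}, run $k$ steps of HOPLS on a box $I_1\times I_2\times I_3\subset J\times A_2\times A_3$. Suppose that $\|S-\Sigma\|_J+\|\hat\tC-\tC\|_J\le e$. Suppose also that, for $t\le k$, the vectors $q_t,y_t,z_t$ have norm at most $e/\theta_t$ outside $I_1,I_2,I_3$ respectively. If $e/g_*$ is below a constant depending only on $K$ and $c$, then for $t\le k$
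\[
\|\hat w_t-w_t\|+\|\hat y_t-y_t\|+\|\hat z_t-z_t\|\lesssim e/\theta_t,\qquad
\|\hat M_t-M_t\|+\|\hat\tC_{t+1}-\tC_{t+1}\|_J\lesssim e.
\]
If $k=K$, the output $\hat\tB$ satisfies $\|\hat\tB-\tB\|_F\lesssim e$.
\end{lem}

\section{Sparse higher order partial least squares}\label{sec:shops}

\subsection{The SHOPS algorithm}

We restate Algorithms~2 and~3 of PK. Their parameters are $\tau_k$ and $T_{mk}$, and we put $\bar\tau_k=\tau_k/\sqrt{n/2}$. Start from $\tY_1=\tY$ and $\hat A_m^0=\emptyset$. For $k=1,\dots,K$:
\begin{enumerate}
\item Split the sample at random into halves $\Omega_1,\Omega_2$. Let $\tG^\Omega$ be the sample covariance tensor of $X$ and $\tY_k$ on the half $\Omega$.
\item Apply $\eta(x)=\operatorname{sign}(x)(|x|-\bar\tau_k)_+$ to each entry of $\tG^{\Omega_1}$. Let $(\bar q,\bar y,\bar z)$ be the HOOI loadings of the result.
\item Form the vectors $\tG^{\Omega_2}(\cdot,\bar y,\bar z)$, $\tG^{\Omega_2}(\bar q,\cdot,\bar z)$ and $\tG^{\Omega_2}(\bar q,\bar y,\cdot)$. Obtain $\hat A_m^k$ by adding to $\hat A_m^{k-1}$ the indices at which the $m$th vector has absolute value at least $T_{mk}$.
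\item Fit $k$ components of HOPLS to $(X,\tY)$ on $\hat A_1^k\times\hat A_2^k\times\hat A_3^k$. Let $\tY_{k+1}$ be the residual of $\tY$ after projection on the $k$ scores.
\end{enumerate}
The output of the last fit is $\hat\tB_{SHOPS}$. As in the printed algorithm, $X$ is not deflated between iterations. The remark ending Section~\ref{sec:S3} covers the variant in which it is.

\subsection{Asymptotic results for sparse higher order partial least squares}

Our induction keeps track of two facts: few inactive variables have been selected, and little of each loading has been missed. It passes from one iteration to the next in three steps. \textbf{Step 1:} The deflated covariance is close to $\tC_k$, by Lemma~\ref{lem:stab}. \textbf{Step 2:} Soft-thresholding gives roughly correct loadings, by Lemma~\ref{lem:one}. \textbf{Step 3:} The hard-thresholding statistic has error $O(\eps)$, which bounds both the missed signal and the number of mistakes.

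\begin{thm}\label{main}
There are constants $C_1$ and $L$, depending only on $K,c,\gamma$, with the following property. Let Assumptions~\ref{a1} and~\ref{a2} and Condition~\ref{c1} hold. For all $k\in[K]$ and $m\in[3]$, suppose that
\begin{equation}\label{snr}
\mbox{(Gap and signal strength): }\quad
L\delta\le\bar\tau_k\le\frac{g_k}{L\sqrt N},\qquad
T_{mk}=\frac{\theta_*\lambda_{mk}}{2\sqrt N}\ge L\delta,
\end{equation}
and that, for $i\in A_{mk}$ and $r\ge2$,
\begin{equation}\label{sep}
\mbox{(Separability): }\quad
|u_{m(1)ki}|\ge\frac{\lambda_{mk}}{\sqrt N},\qquad
|u_{m(r)ki}|\le\gamma|u_{m(1)ki}|.
\end{equation}
Put $T=\min_{m,k}T_{mk}$. Then the following hold as $n,D\to\infty$.

\noindent\textbf{(i)} With probability $1-o(1)$, we have $\hat A_2^K\subset A_2$, $\hat A_3^K\subset A_3$ and
\begin{equation}\label{ham}
\sum_{m=1}^3|\hat A_m^K\,\triangle\,A_m|\le C_1\frac{\eps^2}{T^2}<\frac12\Big(1+\frac{s}{\log D}\Big).
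\end{equation}
In particular, recovery is exact if $s\le\log D$, or more generally if $T^2>C_1\eps^2$.

\noindent\textbf{(ii)} With no restriction on $s$,
\[
\|\hat\tB_{SHOPS}-\tB\|_F=O_p\Big(\frac{\rho}{\sigma_1^2}\sqrt{\frac{s_1+s_2+s_3}{n}}\Big).
\]
\end{thm}

Condition \eqref{snr} makes the constants of PK explicit. They assume $g_k\ge C\sqrt N\delta$ and $\theta_*\ge C_0\sqrt N\delta$, and they use the same $T_{mk}$. With $\tau_k=C_k^*\rho\sqrt{\log D}$, these assumptions give \eqref{snr} once $C_k^*\ge L$, $C\ge\sqrt2LC_k^*$ and $C_0\ge2L/\lambda_{mk}$. PK print only a lower bound for $\tau_k$. An upper bound must be understood, since a very large threshold erases the data. Condition \eqref{sep} is theirs, and their identifiability condition is not needed.

Part (ii) is their assertion (ii), with the scale factor $\rho/\sigma_1^2$ shown and the fixed factor $K$ absorbed. In their notation, the middle term of \eqref{ham} is at most $4C_1(1+s/\log D)/(C_0\min\lambda_{mk})^2$. Their assertion (i) therefore holds, for a large enough constant $C_0$, whenever $s=O(\log D)$. For general $s$, no choice of constants is large enough.

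\begin{prop}\label{counter}
Let $K=R=c=2$ and $\gamma=\lambda_{mk}=1$. For every sufficiently large constant $\Lambda$, there is a sequence of models with $n,d_1,d_2,d_3\to\infty$, bounded $\rho$ and
\[
\theta_*=g_1=g_2=\Lambda\sqrt{N\log D/n}
\]
that satisfies all the hypotheses of Theorem~2 of PK, with the active and inactive variables independent. For every choice of soft thresholds allowed by \eqref{snr}, we have $\mathbb P(\hat A_1^K=A_1)\to0$.
\end{prop}

\section{Discussion}

Estimation by SHOPS needs only Euclidean control of the deflation error, whereas exact selection needs control of every coordinate. In Proposition~\ref{counter}, many variables lie at the first threshold and are selected when their noise is positive. Deflation adds up these small biases, and their sum cancels the signal of one variable in the second iteration. \citet{kumar} describe a different obstacle to deflation, in sparse principal component analysis.

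We have not located the exact sparsity level at which recovery begins to fail, nor decided whether it can fail when $R=1$. We also make no claim for growing $K$.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary material}

\section{Proofs for tensor partial least squares}\label{sec:S1}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
For a unit triple $v$, let $a_m,b_m\ge0$ be the cosine and sine of the angle between $v_m$ and the line of the leading loading. Put $b=\max b_m$. By the Cauchy--Schwarz inequality, the nonleading terms contribute at most $(\theta-g)b_1b_2b_3$ to $|\tT(v)|$, and $b_1b_2b_3\le1-a_1a_2a_3$. Hence
\[
\theta(1-4b^2)\le|\tT(v)|\le\theta-g(1-a_1a_2a_3)\le\theta-gb^2/2.
\]
The normalized restrictions of the leading loadings have $b\le e/\theta$, so the maximum value on the box is at least $\theta-2e$. The given fixed point therefore has $|\mu|\ge\theta-3g/100$ and $|\tT(v)|\ge\theta-g/25$. This forces $b\le1/3$.

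By the fixed point equation, $\mu v_m$ differs from a multiple of the leading loading by at most $\theta b^2+2e$. Here $\theta b^2$ bounds the nonleading terms, one $e$ bounds $\tE$, and the other bounds the part of the leading term outside $I_m$. Thus $\frac56\theta b\le\frac13\theta b+2e$, so $b\le4e/\theta$. The distance in question is at most $\sqrt2\,b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pop}]
The spaces $V_r$ are mutually orthogonal and invariant under $\Sigma$. Suppose that $\tC_k=\sum_rc_r\circ u_{2r}\circ u_{3r}$ with $c_r\in V_r$, and that each earlier $w_t$ lies in one of the $V_r$. This is true for $k=1$. Then $\tC_k$ is odeco, and by Lemma~\ref{lem:one} with $e=0$ its loadings are $(c_r/\|c_r\|,u_{2r},u_{3r})$ for the longest $c_r$.

The $w_t$ are $\Sigma$-orthogonal by construction, so \eqref{rec} gives $\tC_k(w_t)=0$ for $t<k$. Thus $q_k$ is orthogonal to these $w_t$, and
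\[
1\le\|w_k\|^2\le w_k^T\Sigma w_k\le q_k^T\Sigma q_k\le1+c.
\]
It follows that $\|M_k\|\lesssim\theta_k$ and $\|\tC_{k+1}\|\lesssim\theta_k$. Also $w_k\in V_r$, and $M_k$ is a multiple of $y_kz_k^T$. The update therefore changes only $c_r$, by a multiple of $\Sigma w_k\in V_r$. This completes the induction.

The vectors $w_1,\dots,w_K$ are independent, so they form a basis of $\bigoplus V_r$. Since $\tC_{K+1}$ annihilates them, it is zero. Hence $\tC=\sum_k\Sigma w_k\circ M_k$ and $\tB=\sum_kw_k\circ M_k$, which is \eqref{out}. Every $r$ must have been chosen at some step, and every $u_{1r}$ is in the span of the $w_k$. This gives $A_m=\bigcup_kA_{mk}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Work on $J\times A_2\times A_3$, and assume the bounds before step $t$. Then $\|\hat\tC_t-\tC_t\|_J\lesssim e$, so Lemma~\ref{lem:one} puts the three loadings within $O(e/\theta_t)$ of their population values. By Lemma~\ref{lem:pop}, the errors in $S$ and in the earlier directions are also $O(e/\theta_t)$. The formula for $w_t$ in \eqref{rec} is Lipschitz in these inputs, since they are bounded and the denominators are at least $1/2$. Hence $\|\hat w_t-w_t\|\lesssim e/\theta_t$.

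In the formulas for $M_t$, for $\tC_{t+1}$ and for the $t$th term of \eqref{out}, each error of size $e/\theta_t$ multiplies $\tC_t$ or $M_t$, whose norms are $O(\theta_t)$. All three errors are therefore $O(e)$. For the term of \eqref{out} this holds in Frobenius norm, as one sees by changing its factors one at a time.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{sec:S2}

No implied constant below depends on $L$, which is chosen last. Put $h=\lceil s/\log D\rceil$. Since $s\min(s_2,s_3)\le3N$, the definitions and \eqref{snr} give
\begin{equation}\label{scales}
\eps\le\sqrt{2h}\,\delta,\qquad
\eps\sqrt{\min(s_2,s_3)}\le2\sqrt N\delta\le2g_*/L^2\le1.
\end{equation}
The first inequality yields the following counting rule.
\begin{quote}
$(*)$ If a vector has norm $O(\eps)$ on every set of $h$ indices outside $A_1$, then its entries outside $A_1$ are $O(\delta)$, with fewer than $h$ exceptions.
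\end{quote}
Call $J\subset[d_1]$ \emph{admissible} if $J\supset A_1$ and $|J\setminus A_1|\le3Kh$. Let $S^\Omega$ and $\hat\tC^\Omega$ be the sample covariances on $\Omega$, which is either the whole sample or one of the halves used by the algorithm.

\begin{lem}\label{lem:conc}
Restrict the response to $A_2\times A_3$. With probability $1-o(1)$, for all such $\Omega$ and all admissible $J$,
\[
\|S^\Omega-\Sigma\|_J+\|\hat\tC^\Omega-\tC\|_J\lesssim\eps,\qquad
\|S^\Omega-\Sigma\|_\infty+\|\hat\tC^\Omega-\tC\|_\infty\lesssim\delta.
\]
For $J=A_1$, the first sum is also $O_p(\sqrt{s/n})$.
\end{lem}

\begin{proof}
At fixed unit vectors, each of these forms is a centered average of independent products of two Gaussian variables with variances $O(1)$. By Bernstein's inequality \citep[Lemma~2.7.7 and Theorem~2.8.1]{versh}, it is $O(\sqrt{x/n}+x/n)$ with probability at least $1-2e^{-x}$. The unit sphere of $\mathbb R^d$ has a $1/6$-net of size at most $13^d$, and a bilinear or trilinear form has norm at most twice its maximum over such nets. There are at most $(d_1+1)^{3Kh}=e^{O(s+\log D)}$ admissible sets. The three claims follow from union bounds, with $x$ a large multiple of $s+\log D$, of $\log D$ and of $s$ respectively.
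\end{proof}

Work on the event of Lemma~\ref{lem:conc}. We first study the \emph{oracle run}, in which the responses outside $A_2\times A_3$ are replaced by zero. It selects only active indices in modes $2$ and $3$. Step~4 will show that the actual run agrees with it. We prove by induction that
\begin{equation}\label{ind}
|\hat A_1^k\setminus A_1|\le kh,\qquad
\big\|(u_{m(1)t})_{[d_m]\setminus\hat A_m^k}\big\|\lesssim\eps/\theta_t\quad(t\le k,\ m\in[3]).
\end{equation}
There is nothing to prove for $k=0$. Assume \eqref{ind} for $k-1$.

\medskip\noindent\textbf{Step 1: Deflation.}
Let hats refer to the fit made in iteration $k-1$. Then
\begin{equation}\label{G}
\tG^\Omega=\hat\tC^\Omega-\sum_{t<k}S^\Omega\hat w_t\circ\hat M_t,
\end{equation}
and the same expression for the whole sample is $\hat\tC_k$. By \eqref{scales} and \eqref{ind}, Lemma~\ref{lem:stab} applies with $e=O(\eps)$ on every admissible $J\supset\hat A_1^{k-1}$. Together with Lemma~\ref{lem:conc}, it gives
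\begin{equation}\label{err}
\|\hat M_t\|\lesssim\theta_t,\qquad
\|(S^\Omega\hat w_t-\Sigma w_t)_J\|\lesssim\eps/\theta_t,\qquad
\|\tG^\Omega-\tC_k\|_J\lesssim\eps.
\end{equation}

\medskip\noindent\textbf{Step 2: Soft-thresholding.}
Since $\Sigma w_t$ vanishes outside $A_1$, rule $(*)$ applies to $\theta_tS^{\Omega_1}\hat w_t$ for each $t<k$. Let $J_0$ consist of $A_1$, $\hat A_1^{k-1}$ and all the exceptions, so that $|J_0\setminus A_1|\le2(k-1)h$. We consider three groups of rows.

Outside $J_0$, every entry of \eqref{G} is $O(\delta)$, and $\eta$ sets it to zero.

On $J_0\setminus A_1$, the entries of $\hat\tC^{\Omega_1}$ are below $\bar\tau_k$ in absolute value. So $\eta(\tG^{\Omega_1})$ is dominated entrywise by the sum in \eqref{G}. By \eqref{err} and \eqref{scales}, its Frobenius norm on these rows is at most a constant times
\begin{equation}\label{off}
\sum_{t<k}\frac{\eps}{\theta_t}\|\hat M_t\|_F\lesssim\eps\sqrt{\min(s_2,s_3)}\lesssim\sqrt N\delta.
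\end{equation}

On $A_1$, thresholding moves each of $N$ entries by at most $\bar\tau_k$.

Combining these with \eqref{err} gives $\|\eta(\tG^{\Omega_1})-\tC_k\|\lesssim\sqrt N\bar\tau_k\le g_k/L$. By Lemma~\ref{lem:one}, $(\bar q,\bar y,\bar z)$ is within $O(1/L)$ of $(q_k,y_k,z_k)$. By the fixed point equation, $\bar q$ is supported on $J_0$.

\medskip\noindent\textbf{Step 3: Hard-thresholding.}
Consider mode $1$, and put $v=\tG^{\Omega_2}(\cdot,\bar y,\bar z)$ and $v^0=\tC_k(\cdot,\bar y,\bar z)$. By \eqref{err}, $v-v^0$ has norm $O(\eps)$ on every admissible set containing $\hat A_1^{k-1}$. Outside $A_1$ we have $v^0=0$. Since $T_{1k}\ge L\delta$, rule $(*)$ shows that fewer than $h$ inactive indices pass the threshold. Each of them has $|v_i-v_i^0|\ge T_{1k}$.

For $i\in A_{1k}$, condition \eqref{sep} and the Cauchy--Schwarz inequality give
\[
|v_i^0|\ge\theta_k|q_{ki}|\big\{|\langle\bar y,y_k\rangle\langle\bar z,z_k\rangle|-\gamma\|\bar y-y_k\|\|\bar z-z_k\|\big\}\ge\tfrac34\theta_k|q_{ki}|,
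\]
while $T_{1k}\le\frac12\theta_k|q_{ki}|$. If $i$ fails the threshold, it follows that
\begin{equation}\label{key}
|v_i-v_i^0|\ge\tfrac14\theta_k|q_{ki}|\ge\tfrac12T_{1k}.
\end{equation}
Now sum the squares of these errors. The number of mistakes of either kind is $O(\eps^2/T^2)$, and $q_k$ has norm $O(\eps/\theta_k)$ on $A_{1k}\setminus\hat A_1^k$.

Outside $A_{1k}$ we have $w_k=0$, so $q_k$ agrees there with a bounded linear combination of $q_1,\dots,q_{k-1}$. By the induction hypothesis and $\theta_k\lesssim\theta_t$, this combination has norm $O(\eps/\theta_k)$ outside $\hat A_1^k$.

The argument leading to \eqref{key} applies equally in modes $2$ and $3$, using \eqref{err} on $J_0$. This proves \eqref{ind}. Since $A_m=\bigcup_kA_{mk}$, adding the mistakes over $k$ gives the first inequality in \eqref{ham}. The second holds if $L^2>2C_1$.

\medskip\noindent\textbf{Step 4: Removing the oracle.}
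Condition on $X$, the splits and the responses in $A_2\times A_3$. This fixes the oracle run, while the other responses remain independent $N(0,\sigma_2^2)$ variables. Using the oracle's projections and loadings, compute the entries of $\tG^{\Omega_1}$ belonging to those responses. Compute also the hard-thresholding statistics at the inactive indices of modes $2$ and $3$.

Each of these $O(D)$ quantities is a centered Gaussian variable. Its standard deviation is at most $2\|Xx\|/n$, where $x$ is a coordinate vector or $\bar q$. This is $O(n^{-1/2})$ by Lemma~\ref{lem:conc}. With probability $1-o(1)$, all of them are therefore below $L\delta$ in absolute value. By induction on $k$, the two runs then have the same thresholded tensors, selected sets and fits. This proves (i).

\medskip\noindent\textbf{Step 5: The rate.}
By \eqref{ind} and Lemma~\ref{lem:stab}, $\|\hat\tB_{SHOPS}-\tB\|_F\lesssim\eps$. If $s>\log D$, this is $O(\sqrt{s/n})$. If $s\le\log D$, recovery is exact by (i). We may then apply Lemma~\ref{lem:stab} with $J=A_1$ and $e=\|S-\Sigma\|_{A_1}+\|\hat\tC-\tC\|_{A_1}=O_p(\sqrt{s/n})$. Undoing the scaling gives (ii). \qed

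\section{Proof of Proposition~\ref{counter}}\label{sec:S3}

In this section implied constants may depend on $\Lambda$, and $e_j$ is the $j$th coordinate vector.

\medskip\noindent\textbf{The model.}
Let $\ell\to\infty$, and set $n=2\ell^5$, $d_1=d_2=d_3=\ell^6$, $\sigma_1=\sigma_2=1$ and $\omega=\lfloor\ell/\log^2\ell\rfloor/\ell$.

In modes $2$ and $3$, take sets $P,P',Q$ of size $\ell$, with $|P\cap P'|=\omega\ell$ and $Q$ disjoint from both. Let $p,p',r$ be their indicators, normalized to unit length. The vectors
\[
y=\frac{p+\sqrt\omega\,r}{\sqrt{1+\omega}},\qquad y'=\frac{p'-\sqrt\omega\,r}{\sqrt{1+\omega}}
\]
are orthonormal. In mode $1$, take disjoint sets $U,U',W$ of size $\ell$ and one further index $o$. These will be the active indices, so $N\sim27\ell^3$. Let $u$ and $\tilde u$ be the normalized indicators of $U$ and $U'$. Put
\[
u'=a\tilde u+\frac{1_W}{2\omega^2\sqrt N}+\frac{e_o}{\sqrt N},
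\]
where $a\to1$ is chosen so that $\|u'\|=1$. Define
\[
\nu=n^{-1/2},\qquad \vartheta=\Lambda\nu\sqrt{N\log D},\qquad
T=\frac{\vartheta}{2\sqrt N},\qquad \kappa=\frac{12\sqrt\pi\,T}{\ell\nu\omega^2}.
\]
Let $f$ be the component of $e_o+\kappa1_W$ orthogonal to $u'$. The removed component has norm $O(1/\ell)$, and $\|f\|\to1$. Set
\[
\Sigma=I+2uu^T+2u'u'^T+ff^T,\qquad
\tC=2\vartheta\,u\circ y\circ y+\vartheta\,u'\circ y'\circ y',\qquad \tB=\tC/3.
\]
The three spikes are orthogonal, are supported on $A_1$, and have convergent norms. The two largest satisfy Condition~\ref{c1}. The population recursion removes the two terms of $\tC$ in order, so $\theta_*=g_1=g_2=\vartheta$. Condition \eqref{sep} holds with $\gamma=\lambda_{mk}=1$, and every $T_{mk}$ equals $T$. Since $\rho\to1+\sqrt2$, the hypotheses of PK hold and \eqref{snr} can be met when $\Lambda$ is large. We may thus use the estimates of Section~\ref{sec:S2}. The relevant sizes are
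\[
T\asymp\delta\asymp\nu\sqrt{\log\ell},\qquad
\eps\asymp\nu\sqrt\ell\asymp\ell^{-2},\qquad
\vartheta\asymp\ell^{3/2}\delta,\qquad \eps/\vartheta=O(1/\ell).
\]
We show that $o$ is missed in both iterations.

\medskip\noindent\textbf{The first selection.}
Let $\tE=\hat\tC^{\Omega_1}-\tC$, so that $\|\tE\|_\infty\le\bar\tau_1/2$. On $U\times P\times P$ and $U'\times P'\times P'$, the entries of $\tC$ exceed $2\bar\tau_1$, and $\eta$ simply subtracts $\bar\tau_1$. The other entries of $\tC$ in rows $U\cup U'$ are $O(\sqrt\omega\,\delta)$, so $\eta$ returns zero there. On the remaining rows, $|\eta(\tC+\tE)|\le|\tC|$ entrywise. Hence, in spectral norm,
\begin{equation}\label{soft}
\eta(\tC+\tE)=\vartheta'\,u\circ p\circ p+\vartheta''\,\tilde u\circ p'\circ p'+O\big(\vartheta/(\omega^2\ell)\big),
\end{equation}
where $\vartheta''\ge\vartheta/2$ and $\vartheta''+\vartheta/2\le\vartheta'\le2\vartheta$.

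Since $\langle p,p'\rangle=\omega$, orthogonalizing $p'$ against $p$ changes this tensor by $O(\omega\vartheta)$. Lemma~\ref{lem:one} puts its loadings within $O(\omega)$ of $(u,p,p)$. The second term of \eqref{soft} then contributes $O(\omega^2\vartheta)$ to the fixed point equations, so $\bar y,\bar z=p+O(\omega^2)$. Consequently $\langle\bar y,y'\rangle\langle\bar z,y'\rangle=\omega^2(1+O(\omega))$.

For $b=1,2$, put $\xi_j^{(b)}=\nu^{-1}(\hat\tC^{\Omega_b}-\tC)(e_j,y,y)$. The matrix $\bar y\bar z^T-yy^T$ has Frobenius norm $O(\sqrt\omega)$ and is independent of the second half sample. Bernstein's inequality and $\sqrt\omega\,\delta=o(\nu)$ give, uniformly in $j\in W$,
\begin{equation}\label{edge}
\tG^{\Omega_2}(e_j,\bar y,\bar z)=T+\nu\{\xi_j^{(2)}+o_p(1)\}.
\end{equation}
In the same way, the statistic at $o$ is $O(\omega^2T)+O_p(\nu)=o_p(T)$. So $o$ is not selected.

For $j\in W$, the $j$th predictor is its own independent $N(0,1)$ noise plus a Gaussian term of standard deviation $O(\ell^{-1/2})$. Likewise $\tY(\cdot,y,y)$ is $\tF(\cdot,y,y)$ plus such a term. By Bernstein's inequality, dropping these terms changes the $\xi_j^{(b)}$ by $o_p(1)$, uniformly. Given $\tF$ and the split, the variables that remain are independent centered Gaussians of variance $2+o_p(1)$. By \eqref{edge}, the selected part of $W$ therefore differs from $\{j:\xi_j^{(2)}>0\}$ in $o_p(\ell)$ indices.

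\medskip\noindent\textbf{The first fit.}
By Lemma~\ref{lem:stab}, $(\hat w_1,\hat y_1,\hat z_1)$ is within $O(1/\ell)$ of $(u,y,y)$. Uniformly over selected $j\in W$, the fixed point equation gives
\[
(2+o(1))\,\vartheta\,\hat w_{1j}=\hat\tC(e_j,\hat y_1,\hat z_1)=\tfrac12\nu\{\xi_j^{(1)}+\xi_j^{(2)}+o_p(1)\}.
\]
The positive part of an $N(0,2)$ variable has mean $1/\sqrt\pi$. We apply the law of large numbers, and bound the $o_p(\ell)$ exceptional terms by the Cauchy--Schwarz inequality. This gives
\[
\kappa\sum_{j\in W}\hat w_{1j}=(1+o_p(1))\frac{\kappa\ell\nu}{4\sqrt\pi\,\vartheta}=(1+o_p(1))\frac{3T}{\vartheta\omega^2},
\]
which is much larger than $\ell^{-2}$. We also have $\hat w_{1o}=0$, $\langle u',\hat w_1\rangle=O(1/\ell)$ and $f_o\to1$. For every $\Omega$ it follows that
\begin{equation}\label{bias}
(S^\Omega\hat w_1)_o=f_o\,\kappa\sum_{j\in W}\hat w_{1j}+O(\ell^{-2})=(1+o_p(1))\frac{3T}{\vartheta\omega^2}.
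\end{equation}

\medskip\noindent\textbf{The second selection.}
Now let $\tG^\Omega$, $\tE$, $\bar y$ and $\bar z$ refer to iteration $2$. Since $\Sigma w_1=3u$ and $M_1=\frac23\vartheta\,yy^T$,
\[
\tG^{\Omega_1}=\tC_2+\tE+(3u\circ M_1-S^{\Omega_1}\hat w_1\circ\hat M_1).
\]
On the rows $A_1$, the last bracket has Frobenius norm $O(\sqrt\ell\,\eps)=O(\vartheta\ell^{-1/2})$, by \eqref{err} and Lemma~\ref{lem:stab}. On the other rows, \eqref{off} gives the same bound for $\eta(\tG^{\Omega_1})$. The map $\eta$ is $1$-Lipschitz, and $\eta(\tC_2+\tE)$ has the form \eqref{soft} without its first term. Lemma~\ref{lem:one} now gives $\bar y,\bar z=p'+O(\ell^{-1/2})$. Hence
\begin{align*}
\hat\tC^{\Omega_2}(e_o,\bar y,\bar z)&=2T(1+o(1))+O_p(\nu)+O(\eps\ell^{-1/2})=2T(1+o_p(1)),\\
\bar y^T\hat M_1\bar z&=\tfrac23\vartheta\omega^2(1+o(1)).
\end{align*}
By \eqref{G} and \eqref{bias}, the statistic at $o$ is
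\[
2T(1+o_p(1))-\frac{3T}{\vartheta\omega^2}\cdot\frac23\vartheta\omega^2\,(1+o_p(1))=o_p(T).
\]
So $o\notin\hat A_1^K$ with probability tending to one. \qed

\medskip\noindent\textbf{Remark.}
If $X$ is also deflated between iterations, then \eqref{G} acquires the terms $-S\hat w_t\circ\tG^\Omega(\hat w_t)/(\hat w_t^TS\hat w_t)$ for $t<k$. Since $\tC_k(w_t)=0$, Lemma~\ref{lem:stab} and \eqref{err} give $\|\tG^\Omega(\hat w_t)\|\lesssim\eps$. Thus \eqref{err} persists. Step~2 treats the new terms like the old ones, with twice as many exceptions, and Step~4 is unchanged because projection does not increase $\|Xx\|$. In the example, the new term has Frobenius norm $O(\sqrt\ell\,\eps)$ on $A_1$ and contributes $O_p(\eps T/(\vartheta\omega^2))=o_p(T)$ at $o$. Both results therefore hold for this variant.

\end{document}
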